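# On the Learnability of Random DNF Formulas of Every Term Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a DNF formula with $s$ independent random terms over $n$ variables, in which each term contains each variable with probability $p$. Aizenstein and Pitt (1995) showed that for constant $p$ most such formulas are exactly learnable in polynomial time with membership and equivalence queries. They left open every average term length $np$ between $\omega(1)$ and $o(n)$. We give one deterministic polynomial time algorithm, with DNF hypotheses, that learns most formulas for all $n$, $s$ and $p$ outside a narrow window. For given $n$ and $s$, the window confines $np$ to an interval of length $O(\log\log ns)$. For $s\le n^2/\ln^6 n$ no value of $p$ is excluded. We also show, under two cryptographic hypotheses of which one is new, that the window cannot be removed.

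**Keywords:** DNF formulas, exact learning, membership queries, average-case analysis, random satisfiability

## 1. Introduction

Whether disjunctive normal form (DNF) formulas can be learned in polynomial time has been a central question since the work of Valiant (1984). Because the worst case has resisted attack, it is natural to ask about typical formulas.

Aizenstein and Pitt (1995) made this question precise. Draw $s$ terms independently, placing each of $n$ variables in a term with probability $p$ and with a random sign. Their Theorem 3 says that for $p=1/2$ all but a $2^{-\Omega(n)}$ fraction of these formulas are exactly learnable in polynomial time. They observed that any constant $p$ can be treated in the same way, and they discussed $p=O(1/n)$. They asked whether a single algorithm works for all $s$ and $p$, and singled out the range $\omega(1)\le np\le o(n)$ as open. Their method needs every two terms to contradict each other. Two random terms have $np^2/2$ opposite literals on average, so the method cannot reach terms shorter than $\sqrt n$.

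Most later work on random formulas assumes uniformly distributed examples and terms of logarithmic length (Jackson & Servedio, 2006; Jackson et al., 2008; Sellie, 2008). The strongest such result, due to Sellie (2009), identifies random $c\log n$-DNF formulas exactly. Feng et al. (2025) learn random $k$-CNF formulas near the satisfiability threshold, for constant $k$, from uniformly random solutions and in time about $n^k$. For arbitrary distributions, Alman et al. (2025) PAC-learn, with membership queries, any DNF formula whose terms have nearly equal lengths. Their running time is quasi-polynomial. To our knowledge, the question of Aizenstein and Pitt has remained open.

The answer is governed by the *density*
$$\lambda=s(1-p/2)^n,$$
which is the expected number of terms satisfied by a fixed assignment. When $\lambda\ge n$, the formula is almost certainly a tautology.

In Section 3 we identify two limits on any general theorem. A failure probability of $2^{-\Omega(n)}$ for all $p$ would make every DNF formula learnable. Also, under two hypotheses stated there, random formulas of density about $n/2$ are not learnable in polynomial time.

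In Section 4 we prove the main result, which is unconditional. One deterministic polynomial time algorithm learns all but an $(ns)^{-A}e^{-cnp}$ fraction of the formulas, unless $p<c$ and
$$\frac{cn}{(np)^2}<\lambda<n .$$
Here $A$ is any constant, and $c>0$ depends only on $A$. The theorem of Aizenstein and Pitt is the case $p=1/2$. For polynomially many terms, the new range includes every average length above a constant multiple of $\log n$. It also includes terms of logarithmic length at densities up to order $n/\log^2 n$. At such densities random sampling produces only positive examples, and the algorithm works from one negative example chosen by an adversary.

Section 2 contains the definitions. Section 4 can be read without Section 3.

## 2. Definitions

The variables are $v_1,\dots,v_n$. A *term* is a conjunction of literals on distinct variables, and we treat it as a set of literals. It *contains* a variable if it includes either of the variable's literals. A DNF formula is a list of terms, and terms in different positions of the list count as different terms. For an assignment $y$ and a set $S$ of variables, $y^S$ is $y$ with the variables of $S$ flipped. We write $y^v$ for $y^{\{v\}}$.

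For a target $f$, let $\mathrm{sensitive}(y)$ be the set of literals true under $y$ whose variable $v$ satisfies $f(y^v)\ne f(y)$. If $y$ satisfies a term $t$ of $f$, then $\mathrm{sensitive}(y)\subseteq t$, because flipping a variable outside $t$ leaves $t$ satisfied.

### 2.1. The learning model

We use the exact model of Angluin (1988). A *membership query* returns $f(y)$, so $n+1$ such queries determine $\mathrm{sensitive}(y)$. An *equivalence query* proposes a DNF formula $H$. The teacher either confirms that $H$ is equivalent to $f$, or returns an assignment on which they differ. This counterexample is called positive or negative according to the value of $f$. The teacher knows $f$ and may choose counterexamples adversarially.

### 2.2. Random formulas

Let $0<p\le 1$. A random term includes, independently for each variable $v$, the literal $v$ with probability $p/2$, the literal $\bar v$ with probability $p/2$, and neither otherwise. The distribution $\mathrm{formulas}_{n,s,p}$ is that of $s$ independent random terms. Put
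$$q=(1-p/2)^n,\qquad \lambda=sq .$$
Note that $e^{-p}\le 1-p/2\le e^{-p/2}$.

Let $S$ and $W$ be disjoint sets of variables, and let $y$ be an assignment. The probability that a random term contains every variable of $S$, and has all its literals outside $W$ true under $y$, is
$$(p/2)^{|S|}(1-p/2)^{n-|W|-|S|}\le q\,e^{p|W|}\,p^{|S|}. \tag{1}$$
This event is independent of the term's literals inside $W$.

### 2.3. Two standard tools

We use the following Chernoff bounds for a sum $Z$ of independent indicators with mean $\mu$. If $\mu'\le\mu$, then $\Pr[Z\le\mu'/2]\le e^{-\mu'/8}$. If $j\ge\mu$, then $\Pr[Z\ge j]\le(e\mu/j)^j$, which is at most $2^{-j}$ when $j\ge6\mu$.

We also use small-bias sample spaces (Naor & Naor, 1993; Alon et al., 1992). For every $m$, one can construct in time polynomial in $n$ and $2^m$ a multiset $U_m$ of assignments with the following property. On any $j$ variables, each of the $2^j$ patterns has frequency within $2^{-m}$ of $2^{-j}$.

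## 3. An unrestricted theorem should not be expected

### 3.1. The meaning of "most"

For Aizenstein and Pitt, "most" means all but a $2^{-\Omega(n)}$ fraction. When $p$ is small, this demand turns the problem back into the worst-case one.

**Proposition 1.** *Fix $\alpha>0$ and $0<\beta<1$. Suppose that for all large $n$, all $s\le n$, and $np=n^\beta$, a polynomial time algorithm exactly learns all but an $\exp(-(np)^{1+\alpha})$ fraction of $\mathrm{formulas}_{n,s,p}$. Then all DNF formulas are exactly learnable in polynomial time.*

**Proof:** Let $f$ have $s$ terms and $r$ variables. Add dummy variables until $n$ is large and at least $\max\{sr,(sr)^{2/(\alpha\beta)}\}$. The probability of drawing precisely $f$ is at least
$$(p/2)^{sr}(1-p)^{ns}\ge\exp(-sr\ln 2n-2sn^\beta)>\exp(-n^{\beta(1+\alpha)}).$$
Hence the algorithm must learn the padded $f$. Its queries are simulated by setting the dummy variables to 0, and we stop once the restricted hypothesis is confirmed. If $s$ is unknown, we try $s=1,2,\dots$ with the corresponding time limits. ∎

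We therefore aim for failure probability $e^{-\Omega(np)}$. This agrees with the original notion when $p$ is constant.

### 3.2. Two hypotheses

In the rest of this section $N\to\infty$, $n=N^5$, $p=100\ln n/n$, and $s_0=\lfloor n/(2q)\rfloor$. Thus $s_0$ is polynomial in $n$.

**Hypothesis J.** *For every polynomial $M=M(N)$ there are strings $z_1,\dots,z_M\in\{0,1\}^N$, and a distribution on functions $J$ that depend on at most $\log_2N$ of the $N$ bits, such that polynomial size circuits distinguish $(J(z_1),\dots,J(z_M))$ from a uniform string only with advantage $o(1)$.*

This is a fixed-sample, nonuniform form of the junta assumption of Blum et al. (1993). Vardi (2026) derives the hardness of learning such functions from subexponential LWE, but not in this fixed-sample form.

**Hypothesis S.** *Let $g$ be drawn from $\mathrm{formulas}_{n,s_0,p}$. For every polynomial $M$ and all strings $w_1,\dots,w_M$ of a common length at most $\sqrt n$, there is a rule, not necessarily efficient, with two properties. With probability $1-o(1)$, it selects negative examples $a_1,\dots,a_M$ of $g$ such that $a_j$ begins with $w_j$. Polynomial size circuits that are given $g,a_1,\dots,a_M$ find any other negative example of $g$ only with probability $o(1)$.*

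Hypothesis S is introduced here. Negative examples of $g$ are solutions of a random CNF formula. For random $k$-SAT with large fixed $k$, solutions exist up to $\lambda\approx n\ln2$. Known efficient algorithms find them only up to $\lambda\approx n\ln k/k$ (Coja-Oghlan, 2010), and at about that density typical solutions become rigid (Wang et al., 2026). These facts suggest the hypothesis, but they do not imply it.

### 3.3. The reduction

We adapt the method of Angluin and Kharitonov (1991), who disable membership queries by attaching signatures to examples. Here the random formula itself checks the signatures. We also use the read-once reduction of Kearns et al. (1987).

**Theorem 1.** *Assume Hypotheses J and S. No polynomial time algorithm exactly learns a formula from $\mathrm{formulas}_{n,s_0+N,p}$ with probability at least $1/2$, against every teacher and for all large $N$. This holds even for randomized algorithms whose hypotheses are circuits.*

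**Proof:** Suppose an algorithm does so in $T$ steps, where $T\ge N$ is a polynomial in $N$. We may assume that it ends with an equivalence query on its output. Take $M=T^2$, and take $z_1,\dots,z_M$ and $J$ from Hypothesis J. Let $w_j$ consist of $N$ identical blocks. Each block lists $z_j$, its complement, one zero, and $\lceil200\ln n\rceil$ ones. For large $N$ the length of $w_j$ is at most $\sqrt n$. Take $g$ and $a_1,\dots,a_M$ from Hypothesis S, independently of $J$.

Draw $N$ independent lengths from the binomial distribution with parameters $n$ and $p$. With probability $1-o(1)$, all lie between $50\ln n$ and $200\ln n$. The function $J$ has a DNF formula with at most $N$ terms, each of length at most $\log_2N$. Write its $i$th term as a monotone term on the $i$th block. If there is no $i$th term, use the block's zero instead. Pad each term to its drawn length with the block's ones. This gives a formula $R$ with $N$ variable-disjoint terms and $R(a_j)=J(z_j)$ for all $j$.

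Let $\pi$ permute the variables and negate a subset of them, uniformly at random. Put $f=\pi(g\vee R)$. With probability $1-o(1)$, $N$ independent random terms are variable-disjoint. Given this event and their lengths, they are distributed as $\pi(R)$ is. Moreover, $\pi(g)$ is distributed as $g$ and is independent of $\pi(R)$. So the law of $f$ is within $o(1)$ of $\mathrm{formulas}_{n,s_0+N,p}$ in total variation.

Now define a test on strings $b\in\{0,1\}^M$. It runs the learner for $T$ steps and answers as follows.

- A membership query on $\pi(a_j)$ receives $b_j$, for the least such $j$. Any other membership query receives 1.
- An equivalence query $H$ receives the first $\pi(a_j)$ with $H(\pi(a_j))\ne b_j$. If there is none, the test accepts.

Suppose $b_j=J(z_j)$ for all $j$. The answers are legal for $f$ unless the learner queries $\pi(a)$ for a negative example $a$ of $g$ outside $\{a_1,\dots,a_M\}$. That has probability $o(1)$, since otherwise fixing $b$, $\pi$ and the coins would give circuits contradicting Hypothesis S. So the test accepts with probability at least $1/2-o(1)$.

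Suppose instead that $b$ is uniform, and fix $g$, the $a_j$, $\pi$ and the coins. The answers determine the last hypothesis, which determines $b$ if the test accepts. So the test accepts with probability at most $(M+3)^T2^{-M}=o(1)$.

Some fixing of $g$, the $a_j$, $\pi$ and the coins therefore gives polynomial size circuits contradicting Hypothesis J. ∎

## 4. Learning most DNF formulas of every term length

The formulas of Theorem 1 have density close to $n/2$. We now show that any difficulty is confined to densities within a polylogarithmic factor of this value. Given $c>0$, call $(n,s,p)$ *critical* if
$$p<c\qquad\text{and}\qquad \frac{c}{np^2}<\lambda<n .$$

**Theorem 2.** *For every integer $A\ge1$ there are a constant $c>0$, an integer $h$ and a polynomial $\varphi$ with the following property. Let $(n,s,p)$ be any triple that is not critical, and draw $f$ from $\mathrm{formulas}_{n,s,p}$. With probability at least $1-(ns)^{-A}e^{-cnp}$, the deterministic algorithm learn-random-DNF$_h$ (Figure 2) finds a DNF formula equivalent to $f$ in time $\varphi(n,s)$, whichever counterexamples it receives. The algorithm is not told $s$ or $p$.*

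Section 4.1 presents two procedures that generate candidate terms. Section 4.2 analyzes the first, which handles long terms. Section 4.3 analyzes the second, which handles dense formulas. Section 4.4 combines them, and Section 4.5 measures the critical window.

### 4.1. Two ways to generate terms

The procedures appear in Figure 1. The first perturbs a positive example. The second moves a negative example greedily toward a prescribed assignment and looks for terms where the movement stops. For fixed $h$, both run in time polynomial in $n$ and $2^m$.

```
flip-blocks(b, m)
1. FOR every w ≥ 1 and every run of mw consecutive variables
2.    cut the run into m blocks of w consecutive variables
3.    FOR every union S of these blocks, OUTPUT sensitive(b^S)

descend(a, m, h)
1. FOR every u in U_m
2.    x ← a
3.    WHILE some variable v has x(v) ≠ u(v) and f(x^v) = 0
4.       x ← x^v
5.    FOR y = u, and for every y within Hamming distance h of x
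6.       OUTPUT every term obtained from sensitive(y)
         by adding at most h literals
```
*Figure 1. The candidate generators*

**Definition.** A formula $f$ is *$(m,h)$-accessible* if some set $f^*$ of its terms is equivalent to $f$ and has the following property. For every $t\in f^*$, every $b$ satisfying $t$, and every negative example $a$, the term $t$ is output by flip-blocks$(b,m)$ or by descend$(a,m,h)$.

A tautology has no negative example, so it is accessible for all $m$ and $h$.

Reading a term from a sensitive set, and guessing a few missing literals, follow Aizenstein and Pitt (1992, 1995). Randomly perturbing a positive example in order to reach a single term is a theme of Alman et al. (2025).

### 4.2. Formulas with long terms are accessible

**Theorem 3.** *Let $m=\lceil160\ln 2s\rceil$, and suppose $np\ge2m$. With probability at least $1-se^{-np/640}$, a formula from $\mathrm{formulas}_{n,s,p}$ is $(m,h)$-accessible for every $h$.*

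**Proof:** Let $w=\lceil1/p\rceil\le2/p$. Choose $\lfloor n/(mw)\rfloor\ge np/(4m)$ disjoint runs, each consisting of $m$ blocks of $w$ variables. Call a block *useful* for an ordered pair of terms $(t,t')$ if either

- $t$ and $t'$ have opposite literals in the block, or
- $t$ has no variable in the block and $t'$ has one.

If $p>1/2$, the first event has probability at least $p^2/2>1/8$. If $p\le1/2$, then $\rho=(1-p)^w$ lies in $[1/8,1/e]$, and the second event has probability $\rho(1-\rho)>1/10$. So for a given pair, blocks are useful independently, each with probability at least $1/10$.

Call a run *good* for $t$ if, for every other term $t'$, it has at least $m/20$ blocks useful for $(t,t')$. A run fails to be good with probability at most $se^{-m/80}\le e^{-m/160}$. Disjoint runs are independent. So with probability at least $1-se^{-np/640}$, every term has a good run.

Fix such a formula, a term $t$, a run good for $t$, and any $b$ satisfying $t$. Form $S$ by including, independently with probability $1/2$, each block of the run in which $t$ has no variable. Then $b^S$ satisfies $t$.

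Consider another term $t'$, with $g\ge m/20\ge8\ln2s$ useful blocks. Each of them holds a literal of $t'$ false under $b^S$ with probability at least $1/2$, independently. Since $g\ge6$, the probability that $t'$ has fewer than two false literals is at most $(g+1)2^{-g}\le2^{-g/2}<1/s$.

Hence for some $S$, every term other than $t$ has two literals false under $b^S$. No single flip satisfies any of those terms, so $\mathrm{sensitive}(b^S)=t$. Take $f^*=f$. ∎

### 4.3. Dense formulas are accessible

Put $L=np+\ln n$.

**Theorem 4.** *For every integer $B\ge1$ there are positive constants $h$, $C$, $c_0$ and $n_0$ with the following property. Suppose $n\ge n_0$, $p\le c_0$, and $\lambda\le\min\{n,\ c_0/(np^2)\}$. With probability at least $1-e^{-BL}$, a formula from $\mathrm{formulas}_{n,s,p}$ is $(\lceil CL\rceil,h)$-accessible.*

The difficulty is that the starting point $a$ depends on $f$ in an arbitrary way. We therefore use only one fact about the point $x$ at which the descent stops: each variable on which $x$ differs from $u$ is blocked by a term of its own. If the search near $x$ fails, these terms form a tree that can be described without mentioning $a$. We show that such trees are rare.

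Counting only locally extremal solutions is an idea of Dubois and Boufkhad (1997) and Kirousis et al. (1998). Counting witness trees is familiar from the algorithmic local lemma (Beck, 1991).

Fix the constants
$$E=B+2,\quad h=10E,\quad \Lambda=2E+2,\quad \Gamma=h\Lambda,\quad C=\Gamma+1,\quad \varepsilon=e^{-8000E},$$
and put $\ell=L/1000$ and $m=\lceil CL\rceil$. We take $c_0\le1/2$ small enough and $n_0$ large enough, in terms of $B$ alone. Since $L\ge\ln n$, the quantity $L$ is then large as well.

We have $s=\lambda/q\le ne^{np}=e^L$. If $s(1-p)^n\ge BL$, then with probability at least $1-e^{-BL}$ the formula has an empty term and is a tautology. So we assume
$$s\le e^L,\qquad s(1-p)^n<BL. \tag{2}$$

#### 4.3.1. Short terms

Dense formulas in this model can have a few very short terms, and these need separate treatment. If $np\le L/50$, call every term *short*. Otherwise, call a term short if it has at most $\ell$ literals.

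Fix an index $i$. The *background* consists of the $i$th term $t_i$ and all short terms, together with their positions in the list. The remaining terms are *foreign*. Let $W$ be the set of variables in background terms.

Join two background terms if they share a variable. If $pL\le1$, let $K$ be the connected component of $t_i$. If $pL>1$, let $K$ be the whole background. Let $V\subseteq W$ be the set of variables in $K$. In both cases, a background term that contains a variable of $V$ belongs to $K$. Call the background *tame* if
$$|K|\le h,\qquad |V|\le\Gamma L,\qquad p|W|\le\max\{1,\Gamma pL\}.$$

**Lemma 1.** *The background is tame with probability at least $1-3e^{-EL}$.*

**Proof:** Some term has more than $\Lambda L$ literals with probability at most $s2^{-\Lambda L}\le e^{-EL}$. We exclude this event.

Let $\nu$ be the expected number of short terms. We claim that
$$\nu\le s(1-p)^ne^{L/25}. \tag{3}$$
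If $np\le L/50$, this holds because $(1-p)^{-n}\le e^{2np}$. Otherwise put $\gamma=1/1000$ and apply Markov's inequality to $\gamma^{|t|}$. A term is short with probability at most
$$\gamma^{-\ell}(1-p+\gamma p)^n\le(1-p)^ne^{\ell\ln1000+2\gamma np}\le(1-p)^ne^{L/100}.$$

*Case $np\ge4\ln n$.* Here $s(1-p)^n\le\lambda q\le ne^{-np/2}\le e^{-L/5}$, so (3) gives $\nu\le e^{-L/10}$. There are $h$ or more short terms with probability at most $\nu^h\le e^{-EL}$. Otherwise the background has at most $h$ terms and $|W|\le\Gamma L$, so it is tame.

*Case $np<4\ln n$.* Here $L<5\ln n$ and $pL\le1$. By (2) and (3), $\nu\le BLn^{1/5}$. So there are more than $n^{1/4}$ short terms with probability at most $2^{-n^{1/4}}\le e^{-EL}$. We exclude this event too. Then $p|W|\le(L/n)(n^{1/4}+1)\Lambda L\le1$.

Both excluded events depend only on the lengths of the terms. Given the lengths, the variable sets of the terms are independent and uniform. If $|K|>h$, there is a sequence of $h$ distinct short terms other than $t_i$, each of which meets $t_i$ or an earlier term of the sequence. This has probability at most
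$$\left(n^{1/4}\cdot h(\Lambda L)^2/n\right)^h\le n^{-h/2}\le e^{-EL}.$$
If $|K|\le h$, then $|V|\le\Gamma L$. ∎

Until the end of Section 4.3.3, we condition on a tame background. Foreign terms can exist only if $np>L/50$. In that case a random term is short with probability at most $e^{-L/400}\le1/2$. The foreign terms are therefore independent, and any event concerning one of them has at most twice its unconditioned probability. In that case we also have
$$\lambda pL\le50\lambda np^2\le50c_0. \tag{4}$$

Choose a minimal subset $K^*$ of $K$ that is equivalent to $K$, and fix $t\in K^*$. By minimality, some assignment $z$ to $V$ satisfies $t$ and no other term of $K^*$. These choices depend only on the background. Let $Q$ be the multiset of those $u\in U_m$ that agree with $z$ on $V$.

Since $|V|+\lceil\ell/2\rceil\le m-2$, every pattern on at most that many variables has frequency in $U_m$ between $3/4$ and $5/4$ of its uniform value. So $Q$ is nonempty. Moreover, for uniform $u\in Q$, each pattern on $\lceil\ell/2\rceil$ variables outside $V$ has at most twice its uniform probability.

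#### 4.3.2. Obstructions

**Definition.** Suppose $pL\le1$. An *obstruction of order $d\ge0$ at $u$* consists of a set $S$ of $d$ variables outside $W$, a tree on $S\cup\{0\}$ rooted at $0$, and distinct foreign terms $\tau_v$ for $v\in S\cup\{0\}$, such that:

- (a) $\tau_0$ contains a variable of $V$, and its literals outside $W$ are true under $u^S$;
- (b) for $v\in S$, the term $\tau_v$ contains $v$, and its literals outside $W$ are true under $u^{S\setminus\{v\}}$;
- (c) every $v\in S$ is contained in the term assigned to its parent.

Suppose instead that $pL>1$. An obstruction at $u$ is then a foreign term satisfied by $u$, or by $u^v$ for some $v\in V$. Its order is 0.

In both cases an obstruction of order $d$ has $d+1$ terms. Each of them has at most $d$ literals outside $W$ that are false under $u$.

**Lemma 2.** *If some $u\in Q$ has no obstruction, then descend$(a,m,h)$ outputs $t$ for every negative example $a$.*

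**Proof:** It suffices to find an assignment $y$, examined in line 5, such that

$(*)$ $y$ agrees with $z$ on $V$, and for each $v\in V$ every term satisfied by $y^v$ belongs to $K$.

Indeed, such a $y$ satisfies $t$, so $\mathrm{sensitive}(y)\subseteq t$. The literal of $t$ on a variable $v$ is missing only if $y^v$ satisfies $K$, and hence some term of $K^*\setminus\{t\}$. Each of those terms is false under $y$, so it is satisfied by $y^v$ for at most one $v$. Thus fewer than $h$ literals are missing, and line 6 outputs $t$.

If $pL>1$, every term outside $K$ is foreign, and $y=u$ satisfies $(*)$.

Now let $pL\le1$. Let $x$ be the negative example at which the descent toward $u$ stops, and let $D$ be the set of variables on which $x$ and $u$ differ. For each $v\in D$, choose a term $\tau_v$ satisfied by $x^v$. Since $x$ is negative, $\tau_v$ has exactly one literal false under $x$, and that literal is on $v$. So the terms $\tau_v$ are distinct. If $v\notin W$, then $\tau_v$ is foreign.

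We claim that no foreign term containing a variable of $V$ has all its literals outside $W$ true under $x$. Suppose $\tau_0$ is such a term. It differs from every $\tau_v$ with $v\in D\setminus W$. Grow a tree from the root 0 as follows. Whenever the term at a node contains a variable of $D\setminus W$ that is not yet in the tree, add that variable as a child of the node. Let $S$ be the final set of variables. Then $u^S$ agrees with $x$ on every variable outside $W$ that occurs in a term of the tree. So (a), (b) and (c) hold, and $u$ has an obstruction. This contradiction proves the claim.

Let $y'$ be any assignment that agrees with $x$ outside $V$. A term satisfied by $y'$ is false under $x$, so it contains a variable of $V$. By the claim it is not foreign. Hence it belongs to $K$.

Taking $y'=x^v$ shows that $\tau_v\in K$ for each $v\in D\cap V$. So $|D\cap V|\le h$, and $y=x^{D\cap V}$ is examined in line 5. This $y$ agrees with $z$ on $V$, and taking $y'=y^v$ gives $(*)$. ∎

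**Lemma 3.** *For every fixed $u$, the expected number of obstructions of order $d$ at $u$ is at most $\varepsilon^{d+1}$.*

**Proof:** We may assume that there are foreign terms, so that (4) holds.

Suppose $pL>1$. A term satisfied by $u^v$ but not by $u$ contains $v$. By (1) with the empty set in place of $W$, the expectation is at most
$$2\lambda(1+p|V|)\le2(1+\Gamma)\lambda pL\le\varepsilon$$
for small $c_0$.

Suppose $pL\le1$, so that $p|W|\le\Gamma$. By Cayley's formula, the number of choices of $S$ and the tree is $\binom nd(d+1)^{d-1}\le(en)^d$. There are at most $s^{d+1}$ choices of positions for the terms.

By (1), a node $v\in S$ with $j$ children meets its requirements with probability at most $2qe^\Gamma p^{j+1}$. If the root has $j$ children, it meets its requirements with probability at most $2qe^\Gamma p^j\cdot p|V|$. The terms are independent, and the numbers of children sum to $d$. So the expectation is at most
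$$(en)^d(2e^\Gamma\lambda)^{d+1}p^{2d}\,p|V|=\left(2e^\Gamma\lambda p|V|\right)\left(2e^{\Gamma+1}\lambda np^2\right)^d .$$
By (4), $\lambda p|V|\le50\Gamma c_0$, and by assumption $\lambda np^2\le c_0$. So both parenthesized quantities are at most $\varepsilon$ for small $c_0$. ∎

#### 4.3.3. Some assignment is unobstructed

Lemma 3 gives a constant failure probability for one $u$. We need a probability small enough for a union bound over all $s$ terms. We obtain it by counting disjoint obstructions, in the manner of Erdős and Tetali (1990).

**Lemma 4.** *The probability that every $u\in Q$ has an obstruction is at most $6e^{-EL}$.*

**Proof:** Call an obstruction *small* if its order is at most $\ell/8$, and *large* otherwise. If every $u\in Q$ has an obstruction, then one of the following three events occurs.

1. Some foreign term has fewer than $\ell/2$ literals outside $W$.
2. At least half of $Q$ has a large obstruction.
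3. Event 1 fails, and at least half of $Q$ has a small obstruction.

In event 1, some foreign term has more than $\ell/2$ literals inside $W$. Tameness gives $p|W|/\ell\le1000\max\{1/L,\Gamma p\}$, so we may assume $2ep|W|/\ell\le\varepsilon$. By the Chernoff bound and (2), event 1 has probability at most $2s\varepsilon^{\ell/2}\le e^{-EL}$.

By Lemma 3, a fixed $u$ has a large obstruction with probability at most $2\varepsilon^{\ell/8}=2e^{-EL}$. By Markov's inequality, event 2 has probability at most $4e^{-EL}$.

For event 3, let $r=\lceil EL\rceil$. Draw $u_1,\dots,u_r$ uniformly from $Q$, independently of each other and of the foreign terms. Let $G$ be the event that there are obstructions at $u_1,\dots,u_r$, one at each, no two of which share a term. Terms in different positions are independent, so Lemma 3 gives
$$\Pr[G]\le\Big(\sum_{d\ge0}\varepsilon^{d+1}\Big)^r\le(2\varepsilon)^r .$$

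Now fix foreign terms for which event 3 holds. Given any one of them, select $\lceil\ell/2\rceil$ of its literals outside $W$. Under a uniform assignment, at most $\ell/8$ of these are false with probability at most $e^{-\ell/32}$. Under a uniform $u\in Q$, the probability is at most $2e^{-\ell/32}$. The same bound therefore holds for the probability that this term belongs to a small obstruction at $u$.

Suppose disjoint small obstructions have been chosen at $u_1,\dots,u_{j-1}$. They use at most $r(\ell/8+1)$ terms. So $u_j$ has a small obstruction avoiding all those terms with probability at least
$$\tfrac12-2r(\ell/8+1)e^{-\ell/32}\ge\tfrac14 .$$
It follows that $\Pr[G]\ge4^{-r}\Pr[\text{event 3}]$. Hence event 3 has probability at most $(8\varepsilon)^r\le e^{-EL}$. ∎

#### 4.3.4. Proof of Theorem 4

Apply Lemma 1 to each index $i$, and Lemma 4 to each of the at most $h$ terms of the corresponding set $K^*$. The total failure probability is at most $s(3+6h)e^{-EL}\le e^{-BL}$.

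When there is no failure, let $f^*$ be the union of the sets $K^*$ over all $i$. Each $t_i$ implies its own $K^*$, so $f^*$ is equivalent to $f$. By Lemma 2, descend$(a,m,h)$ outputs every term of $f^*$, for every negative example $a$. ∎

### 4.4. The learning algorithm and its analysis

The algorithm in Figure 2 collects candidates, with a budget $m$ that grows as counterexamples arrive. Wrong candidates are deleted as in Valiant's (1984) elimination method.

```
learn-random-DNF_h
1. Ask the equivalence query "true". IF it is confirmed THEN halt.
   Let a be the (negative) counterexample.
2. H ← ∅ ; r ← 0
3. WHILE the equivalence query H returns a counterexample b
4.    IF b is negative THEN delete from H every term that b satisfies
5.    ELSE
6.       r ← r + 1
7.       add to H the term made of all n literals true under b
8.       FOR every integer m with 1 ≤ m ≤ log₂ r
9.          add to H the outputs of flip-blocks(b,m) and descend(a,m,h)
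10. OUTPUT H
```
*Figure 2. Algorithm learn-random-DNF*

**Lemma 5.** *Fix $h$. On every target, the algorithm finds an equivalent DNF formula in time polynomial in $2^n$. On an $(m,h)$-accessible target with $s$ terms, it does so in time polynomial in $n$, $s$ and $2^m$.*

**Proof:** The algorithm halts only when a hypothesis is confirmed. Suppose it receives $R$ positive counterexamples in all. Each adds polynomially many terms in $n$ and $R$, and each negative counterexample in the loop deletes at least one. So the total time is polynomial in $n$ and $R$.

A term that implies $f$ is never deleted. By line 7, no positive counterexample is repeated, and so $R\le2^n$.

Now let $f$ be $(m,h)$-accessible. A positive counterexample satisfies some $t\in f^*$ that is not in $H$. Once $r\ge2^m$, line 9 adds $t$ permanently. So $R\le2^m+s$. ∎

**Proof of Theorem 2:** Take $h$, $C$, $c_0$ and $n_0$ from Theorem 4 with $B=2A+1$. Let
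$$c=\min\Big\{c_0,\ \frac1{1280},\ \frac1{8(A+1)}\Big\}.$$
Enlarge $n_0$ so that $2A\ln x\le x/8$ for all $x\ge n_0$. Write $\delta=(ns)^{-A}e^{-cnp}$.

First suppose $np\ge1280(A+1)\ln(2ns)$. Then Theorem 3 applies, with $2^m$ polynomial in $s$. Its failure probability is at most $s(2ns)^{-(A+1)}e^{-np/1280}\le\delta$. Lemma 5 completes this case.

From now on $np<1280(A+1)\ln(2ns)$, so $e^L$ is bounded by a polynomial in $n$ and $s$. If $p\ge c$ or $n<n_0$, then $2^n$ is also so bounded, and Lemma 5 applies to every target. Otherwise, since the triple is not critical, one of two cases remains.

*Case $\lambda\ge n$.* The formula has a negative example with probability at most $2^n(1-q)^s\le2^ne^{-\lambda}\le e^{-\lambda/4}$. Since $s\le\lambda e^{np}$ and $np\le c\lambda$,
$$\ln(1/\delta)\le2A\ln\lambda+(A+1)c\lambda\le\lambda/4 .$$
So the algorithm halts in line 1 with probability at least $1-\delta$.

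*Case $\lambda<n$ and $\lambda\le c/(np^2)$.* Theorem 4 applies. Both $n$ and $s$ are at most $e^L$, so its failure probability $e^{-(2A+1)L}$ is at most $\delta$. Since $2^{\lceil CL\rceil}$ is polynomial in $n$ and $s$, Lemma 5 completes the proof. ∎

### 4.5. Scope and limits of the result

**Corollary 1.** *Let $c$ be as in Theorem 2, and put $k_0=2\ln(ns/c)$.*

1. *Every critical triple has $np<k_0$ and $cn/k_0^2<\lambda<n$.*
2. *For given $n$ and $s$, the critical values of $np$ lie in an interval of length at most $2\ln(k_0^2/c)$.*
3. *If $n\ge2$ and $s\le n^2/\ln^6n$, the conclusion of Theorem 2 holds for every $p$, after enlarging $\varphi$ if necessary.*

**Proof:** For a critical triple, $c/n<\lambda\le se^{-np/2}$. This gives $np<k_0$, and hence part 1.

The derivative of $\ln\lambda$ with respect to $np$ is $-1/(2-p)\le-1/2$. So part 2 follows from part 1.

For part 3, only critical triples need attention. For these, $k_0=O(\ln n)$, and the expected number of empty terms is
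$$s(1-p)^n=\frac{\lambda^2}{s}\Big(1-\frac{p^2}{(2-p)^2}\Big)^n=\Omega(\ln^2n).$$
So $f$ is a tautology except with probability $e^{-\Omega(\ln^2n)}$. For large $n$ this is less than $(ns)^{-A}e^{-cnp}=n^{-O(1)}$. Lemma 5 covers bounded $n$. ∎

Equivalence queries can be simulated by random examples (Angluin, 1988). So the formulas learned in Theorem 2 are also PAC-learnable with membership queries under every distribution, including a distribution chosen after the formula.

We have not settled the critical window unconditionally. Inside it, with high probability all terms have $O(\log ns)$ literals, so Valiant's elimination algorithm takes time $n^{O(\log ns)}$. Theorem 1 rules out polynomial time at density about $n/2$, but only under Hypotheses J and S. It remains open whether those hypotheses can be replaced by standard ones. It also remains open where, between densities of order $n/(np)^2$ and $n$, polynomial time learning ends.
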